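\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}_{n}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Optimal confidence sets for the local average treatment effect under weak instruments, obtained by inverting a thresholded score test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate a uniformly valid confidence set for the local average treatment effect can be in a randomized experiment in which the share of compliers is of order $1/\sqrt{n}$. The model is nonparametric and allows for arbitrary covariates. We derive the exact minimax distance at which a false value of the effect can be excluded, and we attain it by inverting a score test whose outcome residuals are soft-thresholded. As a consequence, we obtain a necessary and sufficient condition for the usual score (Anderson-Rubin) test to be optimal under weak instruments. Under one-sided noncompliance, we find the exact smallest diameter of an equal-tailed confidence set and attain it without smoothness or rate conditions. In that design the score confidence set is never the shortest: we construct a uniformly valid set that is strictly shorter along every weak instrument sequence, by a factor that diverges as the instrument gets weaker.
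\end{abstract}

\section{Introduction}

In many randomized experiments, the assignment changes the treatment of only a small fraction of the units. Online encouragement experiments, in which an incentive is offered to many users and taken up by few, are a leading example. The assignment is then a weak instrument in the sense of \cite{staiger}, and Wald intervals for the local average treatment effect can fail to be uniformly valid \citep{dufour}.

The standard remedy is to invert the test of \cite{anderson}. \cite{ma} developed a version of it based on the estimated influence function; see also \cite{meng} and \cite{yu}. We call the resulting set the score confidence set. \cite{smucler} showed that it is unbounded exactly when the average first stage is insignificant. They also showed that at any fixed law it agrees with the efficient Wald interval up to order $1/n$, so that it is asymptotically no longer than any Wald interval built from a regular estimator. At a fixed law, however, the instrument is strong. Their result leaves open whether the score confidence set is optimal in the regime for which it was designed.

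Existing answers reduce the data to two asymptotically normal averages, the reduced form and the first stage. In that problem the Anderson-Rubin test is uniformly most powerful unbiased \citep{moreira}, although \cite{lee} find numerically that other valid intervals are typically shorter. The reduction loses nothing if validity is required under every model in which the two averages have the same limit \citep{muller}. But the model of \cite{imbens}, which gives the estimand its causal meaning, says more. It has no defiers, so a small first stage means that \emph{few units} are affected by the instrument. If every outcome is altered by at most $w$, the local average treatment effect moves by at most $2w$, however weak the instrument is. Shrinking all residuals towards zero by a fixed amount therefore reduces variance at the cost of a bounded bias. Under weak instruments, the gain and the cost are of the same order.

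We show that this trade-off determines the best possible accuracy. First, we define a thresholded score confidence set and prove that it is uniformly valid for any choice of thresholds. Second, we derive the exact minimax distance at which a uniformly valid set can exclude a false value under weak instrument asymptotics, and show that the thresholded set attains it. Third, we show that the ordinary score test attains the bound if and only if an explicit inequality holds. Fourth, under one-sided noncompliance, we find the exact minimax diameter of equal-tailed confidence sets, and we construct a uniformly valid set that is strictly shorter than the score confidence set along every weak instrument sequence. These gains arise even though compliers are present at every value of the covariates.

Several of our tools come from earlier work. The link between minimax confidence intervals and a modulus of continuity, and the bias-aware critical value of Section \ref{sec:onesided}, are due to \cite{donoho}. \cite{armstrong} developed the one-sided theory, and \cite{noack} used such critical values in Anderson-Rubin tests. That estimated dual variables give valid inference whatever their quality is an idea we take from \cite{ji}. The restrictions implied by monotonicity were studied by \cite{balke} and \cite{kitagawa}, and used for estimation by \cite{imbensrubin} and \cite{cheng}. \cite{rieder} gives one-sided bounds under inequality restrictions at a fixed law. Our problem is related to the contamination models of \cite{huber} and \cite{horowitz}. Here the contaminating component is the one of interest, and the optimal score is the part of the residual that Huber's score discards. Finally, weighting by the probability of compliance \citep{huntington,coussens,abadie} also improves precision, but it changes the estimand when effects are heterogeneous, which thresholding does not.

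\section{Setup}\label{sec:setup}

Let $O=(Y,A,Z,X)$, with a real outcome $Y$, a binary treatment $A$, a binary instrument $Z$ and a Euclidean vector of covariates $X$. The instrument is randomized with known probabilities $m(z\mid X)=P(Z=z\mid X)\geq\underline{m}>0$. Put
$$
\zeta=\frac{2Z-1}{m(Z\mid X)},\qquad v(X)=\frac{1}{m(1\mid X)\,m(0\mid X)} .
$$
Fix $K<\infty$; none of our procedures depends on it. Let $\M$ be the set of laws $P$ with $E_{P}Y^{4}\leq K$ that can be generated under the assumptions of \cite{imbens}. That is, $A=A(Z)$ and $Y=Y(A)$, the instrument is independent of $(A(0),A(1),Y(0),Y(1))$ given $X$, $A(1)\geq A(0)$, and the share of compliers $\pi(P)=P\{A(1)>A(0)\}$ is positive. Since only compliers respond to $Z$, every integrable $f$ satisfies
\begin{equation}\label{eq:id}
E_{P}\{\zeta f(A,Y,X)\}=\pi(P)\,E\{f(1,Y(1),X)-f(0,Y(0),X)\mid A(1)>A(0)\}.
\end{equation}
In particular, $\pi(P)=E_{P}(\zeta A)$, and the local average treatment effect is $\varphi(P)=E_{P}(\zeta Y)/E_{P}(\zeta A)$. We write $\mu_{P}$ for the law of $X$ among compliers, and $\mu(f)$ for $\int f\,d\mu$.

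We observe $n$ independent copies of $O$, with empirical mean operator $\Pn$. Nuisance functions are fitted on an independent pilot sample of size $\lceil n/\log n\rceil$, with empirical mean operator $\Pt$. The pilot is a vanishing fraction of the data, and our lower bounds cover procedures that use both samples. Fix $\alpha\in(0,1/2)$, let $\Phi$ be the standard normal distribution function and let $z_{\beta}=\Phi^{-1}(\beta)$. A confidence set $I_{n}$ is uniformly valid over $\M$ if
$$
\liminf_{n}\inf_{P\in\M}P\{\varphi(P)\in I_{n}\}\geq1-\alpha .
$$

When $m$ is known, the two components of the estimated influence function reduce to
$$
\widehat{\psi}_{a}=\zeta\{A-\widehat{p}(X)\},\qquad\widehat{\psi}_{b}=\zeta\{Y-\widehat{g}(X)\}.
$$
Here $\widehat{g}$ estimates $m(0\mid X)E_{P}(Y\mid Z=1,X)+m(1\mid X)E_{P}(Y\mid Z=0,X)$, and $\widehat{p}$ estimates the same function with $A$ in place of $Y$. The score statistic and the score confidence set are
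$$
S_{n}(\theta)=\frac{\sqrt{n}\,\Pn(\widehat{\psi}_{b}-\theta\widehat{\psi}_{a})}{\Pn^{1/2}(\widehat{\psi}_{b}-\theta\widehat{\psi}_{a})^{2}},\qquad C_{n}=\{\theta:|S_{n}(\theta)|\leq z_{1-\alpha/2}\}.
$$

\section{The thresholded score confidence set}\label{sec:set}

A \emph{band} is a triple $\eta=(l,k,u)$ of measurable functions of $X$ with $l\leq k\leq u$. Write $[y]_{l}^{u}=\min\{\max(y,l),u\}$ and $U_{\theta}=Y-\theta A$, and define
$$
h_{\theta,\eta}=U_{\theta}-A\,[U_{\theta}]_{k}^{u}-(1-A)\,[U_{\theta}]_{l}^{k}.
$$
Thus $h_{\theta,\eta}$ is the signed distance from $U_{\theta}$ to $[k,u]$ for a treated unit, and to $[l,k]$ for an untreated unit. A band of zero width, $l=k=u=\widehat{g}-\theta\widehat{p}$, gives $\zeta h_{\theta,\eta}=\widehat{\psi}_{b}-\theta\widehat{\psi}_{a}$.

For each $\theta$, let $\widehat{\eta}_{\theta}$ be a band computed on the pilot sample and bounded in absolute value by $(1+|\theta|)\log n$. With $\epsilon_{n}=n^{-1/5}$, the thresholded score confidence set is
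$$
T_{n}=\left\{\theta:\sqrt{n}\,\Pn(\zeta h_{\theta,\widehat{\eta}_{\theta}})\leq z_{1-\alpha}\Pn^{1/2}(\zeta h_{\theta,\widehat{\eta}_{\theta}})^{2}+(1+|\theta|)\epsilon_{n}\right\}.
$$
The vanishing last term spares us from assuming that variances are bounded away from zero. The set $T_{n}$ is designed to exclude values below $\varphi(P)$. Values above it are handled by applying the construction to $-Y$ and changing signs. Intersecting the two sets, each with $\alpha/2$ in place of $\alpha$, gives a two-sided set.

\begin{proposition}\label{prop:valid}
The following statements hold.
\begin{enumerate}
\item For every $P\in\M$, every $\theta$ and every bounded band $\eta$,
$$
\pi(P)\{\varphi(P)-\theta-\mu_{P}(u-l)\}\leq E_{P}(\zeta h_{\theta,\eta})\leq\pi(P)\{\varphi(P)-\theta\}.
$$
\item $T_{n}$ is uniformly valid over $\M$, however the bands $\widehat{\eta}_{\theta}$ are chosen.
\item Let $\lambda$ and $p$ be functions of $X$ with values in $[0,1]$. For $\theta<0$, take $l=k=|\theta|\lambda p$ and $u=|\theta|(1-\lambda+\lambda p)$. Then $T_{n}$ is bounded below whenever
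\begin{equation}\label{eq:weighted}
\sqrt{n}\,\Pn\{\zeta\lambda(A-p)\}>z_{1-\alpha}\Pn^{1/2}\{\zeta\lambda(A-p)\}^{2}+\epsilon_{n}.
\end{equation}
\end{enumerate}
\end{proposition}

For $\lambda=1$, \eqref{eq:weighted} is a one-sided version of the first stage test that decides whether $C_{n}$ is bounded. Part 3 allows any other weights, such as predicted probabilities of compliance, while the estimand remains $\varphi(P)$. Hence an unbounded score confidence set does not by itself show that the data are uninformative.

\section{The optimal confidence set under weak instrument asymptotics}\label{sec:weak}

Fix a law $P_{0}$ of $O$ with assignment probabilities $m$ and $E_{0}Y^{4}<K$, under which $Z$ is independent of $(A,Y)$ given $X$. It describes a population with no compliers. Throughout, $\mu$ denotes a probability law with a strictly positive density $q$ with respect to the law of $X$ under $P_{0}$.

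\begin{condition}\label{cond:weak}
$P_{n}\to P_{0}$ in total variation and, for all large $n$,
$$
P_{n}\in\M,\qquad\pi(P_{n})=c/\sqrt{n},\qquad\varphi(P_{n})=\varphi_{0},\qquad\mu_{P_{n}}=\mu .
$$
\end{condition}

The constant $c>0$ is the strength of the instrument. The outcome distributions of the compliers are otherwise arbitrary and may vary with $n$. In general $\mu$ cannot be estimated consistently in this regime, so we treat two cases. In \emph{Case I}, nothing is known about $\mu$, and worst cases are also taken over $\mu$. In \emph{Case II}, $\mu$ is given. Without covariates the two cases coincide. Define the width of a band by
$$
B(\eta)=\sup_{x}\{u(x)-l(x)\}\ \text{ in Case I},\qquad B(\eta)=\mu(u-l)\ \text{ in Case II}.
$$
Let $s_{\theta}(\eta)=E_{0}^{1/2}(v\,h_{\theta,\eta}^{2})$ and, for $r>0$,
\begin{equation}\label{eq:omega}
\omega_{\theta}(r)=\inf_{\eta}\left\{B(\eta)+r\,s_{\theta}(\eta)\right\},
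\end{equation}
where the infimum is over bounded bands. This is a convex problem.

We choose the band by minimizing a sample version of \eqref{eq:omega}. Consider the bands that take constant rational values on each of finitely many disjoint dyadic cubes and vanish elsewhere. List them as $\eta_{1},\eta_{2},\dots$, repeating the zero band as needed so that $\eta_{j}$ is bounded by $j$. Let $\widehat{\eta}_{\theta}$ minimize
\begin{equation}\label{eq:select}
B(\eta_{j})+r\,\Pt^{1/2}(\zeta h_{\theta,\eta_{j}})^{2}\quad\text{over }j\leq\log n .
\end{equation}
We use this rule because it needs no smoothness assumptions. In practice one would use a more flexible learner. The proof requires only that the learned band asymptotically attain the infimum, as in Lemma \ref{lem:select}, at no particular rate.

\begin{theorem}\label{theo:main}
Fix $\theta\in\mathbb{R}$, $r>0$ and $c>0$. The following statements hold in both Case I and Case II.
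\begin{enumerate}
\item If $0<\varphi_{0}-\theta<\omega_{\theta}(r)$, there is a sequence satisfying Condition \ref{cond:weak} along which every confidence set $I_{n}$ that is uniformly valid over $\M$ has
$$
\limsup_{n}P_{n}(\theta\notin I_{n})<\Phi(cr-z_{1-\alpha}).
$$
\item If $\varphi_{0}-\theta>\omega_{\theta}(r)$, then along every sequence satisfying Condition \ref{cond:weak}, the set $T_{n}$ with the bands \eqref{eq:select} has
$$
\liminf_{n}P_{n}(\theta\notin T_{n})\geq\Phi(cr-z_{1-\alpha}).
$$
\end{enumerate}
\end{theorem}

Thus, for $\beta\in(\alpha,1)$, the number $\omega_{\theta}\{(z_{1-\alpha}+z_{\beta})/c\}$ is exactly how far the effect must lie above $\theta$ for a valid set to exclude $\theta$ with guaranteed probability $\beta$. No regularity, unbiasedness or invariance is required of the competitors. The set $T_{n}$ depends on $r$ but not on $c$, so it is optimal at the distance $\omega_{\theta}(r)$ for all instrument strengths at once.

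To compare with the score test, let $\sigma_{\theta}^{2}=E_{0}\{v\operatorname{var}_{0}(U_{\theta}\mid X)\}$. We assume that the nuisance estimators of the score test are consistent in the following sense.

\begin{condition}\label{cond:score}
$\widehat{p}$ and $\widehat{g}$ are computed on the pilot sample and bounded by $\log n$. For each $\theta$, the second moment $E_{P_{n}}(\widehat{\psi}_{b}-\theta\widehat{\psi}_{a})^{2}$, computed given the pilot, converges in probability to $\sigma_{\theta}^{2}$.
\end{condition}

If $\sigma_{\theta}>0$, then by \eqref{eq:id} and Lemma \ref{lem:clt} in the Appendix,
$$
P_{n}\{S_{n}(\theta)>z_{1-\alpha}\}\to\Phi\{c(\varphi_{0}-\theta)/\sigma_{\theta}-z_{1-\alpha}\}.
$$
The one-sided score test therefore needs the distance $r\sigma_{\theta}$ where the optimal test needs $\omega_{\theta}(r)$. Write $y_{+}$ and $y_{-}$ for positive and negative parts, and define
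$$
V_{\theta}=(2A-1)\{U_{\theta}-E_{0}(U_{\theta}\mid X)\},\qquad M_{\theta}(X)=v(X)\max_{a=0,1}E_{0}\{1(A=a)(V_{\theta})_{+}\mid X\}.
$$

\begin{corollary}\label{coro:score}
Assume $\sigma_{\theta}>0$. Then $\omega_{\theta}(r)\leq r\sigma_{\theta}$. In Case I, equality holds if and only if $rE_{0}M_{\theta}(X)\leq\sigma_{\theta}$. In Case II, it holds if and only if $rM_{\theta}(X)\leq\sigma_{\theta}q(X)$ almost surely.
\end{corollary}

In Case I, then, the score test is minimax against all effects within $\sigma_{\theta}^{2}/E_{0}M_{\theta}(X)$ of the null value, and thresholding does strictly better at larger distances. This gives the score test a justification that holds under weak instruments. In Case II the range of optimality can be much smaller. It is empty if $q$ takes values arbitrarily close to zero while $M_{\theta}$ stays bounded away from zero.

\section{The shortest confidence set under one-sided noncompliance}\label{sec:onesided}

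Suppose now that the treatment is unavailable to units with $Z=0$, as when a holdout group cannot use an incentive. Let $\M_{0}$ be the set of laws in $\M$ under which $A\leq Z$. A weak instrument then means that take-up is rare, and $A=0$ almost surely under $P_{0}$. All treated units are compliers, so $c$ and $\mu$ can be estimated, and the relevant bound is that of Case II. It no longer depends on $\theta$, and it equals
$$
\omega(r)=\inf_{l\leq u}\left\{\mu(u-l)+r\,s(l,u)\right\},\qquad s(l,u)=E_{0}^{1/2}\left\{v\,(Y-[Y]_{l}^{u})^{2}\right\}.
$$
Likewise, $\sigma_{\theta}=\sigma_{0}$ for all $\theta$.

For functions $l\leq u$ of $X$, define
$$
\xi_{a}=\zeta A,\qquad\xi_{b}=\zeta\left\{A\left(Y-\frac{l+u}{2}\right)+(1-A)\left(Y-[Y]_{l}^{u}\right)\right\},\qquad\xi_{w}=\zeta A\,\frac{u-l}{2}.
$$
For a bias bound $b\geq0$ and a standard deviation $s\geq0$, we use two critical values. Let $\chi_{1}(b,s)=b+z_{1-\alpha/2}s$, and let $\chi_{2}(b,s)$ be the $1-\alpha$ quantile of $|b+sN|$, where $N$ is standard normal. For $i=1,2$, choose the pair $(\widehat{l},\widehat{u})$ that minimizes $\chi_{i}(\sqrt{n}\,\Pt\xi_{w},\Pt^{1/2}\xi_{b}^{2})$ among the pairs $(l_{j},u_{j})$, $j\leq\log n$, from the list in Section \ref{sec:weak}. Using that pair, put $\widehat{b}=(1+\epsilon_{n})\sqrt{n}\,\Pn\xi_{w}+\epsilon_{n}$ and
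\begin{equation}\label{eq:D}
D_{n,i}=\left\{\theta:\sqrt{n}\,|\Pn(\xi_{b}-\theta\xi_{a})|\leq\chi_{i}\left(\widehat{b},\,\Pn^{1/2}(\xi_{b}-\theta\xi_{a})^{2}\right)+(1+|\theta|)\epsilon_{n}\right\}.
\end{equation}
These sets use no knowledge of $P_{0}$, $\mu$ or $c$. Let
$$
d_{i}=\inf_{l\leq u}2\chi_{i}\left\{\mu(u-l)/2,\ s(l,u)/c\right\},\qquad\text{so that}\qquad d_{1}=\omega(2z_{1-\alpha/2}/c).
$$

We call $I_{n}$ \emph{equal-tailed} if both $P\{\inf I_{n}>\varphi(P)\}$ and $P\{\sup I_{n}<\varphi(P)\}$ are at most $\alpha/2+o(1)$, uniformly over $\M_{0}$. Given $(P_{0},\mu,c)$, the \emph{limiting diameter} of $I_{n}$ is the infimum of the numbers $d$ such that $P_{n}\{\diam(I_{n})\leq d\}\to1$ for every $\varphi_{0}$ and every sequence in $\M_{0}$ satisfying Condition \ref{cond:weak}.

\begin{theorem}\label{theo:diam}
The sets $D_{n,1}$ and $D_{n,2}$ are uniformly valid over $\M_{0}$, and $D_{n,1}$ is equal-tailed. Moreover, the following statements hold for every $(P_{0},\mu,c)$ with $P_{0}(A=0)=1$.
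\begin{enumerate}
\item Every equal-tailed confidence set has limiting diameter at least $\omega(2z_{1-\alpha/2}/c)$, and $D_{n,1}$ attains this value.
\item Every confidence set that is uniformly valid over $\M_{0}$ has limiting diameter at least $\omega(2z_{1-\alpha}/c)$. The limiting diameter of $D_{n,2}$ is at most $d_{2}$, and
$$
d_{2}\leq d_{1}\leq\frac{z_{1-\alpha/2}}{z_{1-\alpha}}\,\omega(2z_{1-\alpha}/c).
$$
\end{enumerate}
\end{theorem}

Part 1 is exact. Part 2 does not determine the exact constant for sets that are not equal-tailed. The factor it leaves open is the one in \cite{donoho}, about $1.19$ for $\alpha=0.05$, and Section \ref{sec:example} shows that the actual gap can be far smaller.

\begin{corollary}\label{coro:shorter}
Let $(P_{n})$ be any sequence in $\M_{0}$ satisfying Condition \ref{cond:weak}. Assume $\sigma_{0}>0$ and Condition \ref{cond:score}. Then $\diam(C_{n})$ converges in probability to $d_{0}=2z_{1-\alpha/2}\sigma_{0}/c$, and the following statements hold.
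\begin{enumerate}
\item For every $c>0$ we have $d_{2}<d_{0}$, and hence $P_{n}\{\diam(D_{n,2})<\diam(C_{n})\}\to1$.
\item $d_{1}=d_{0}$ if and only if $c\,\sigma_{0}\,q(X)\geq z_{1-\alpha/2}\,v(X)\,E_{0}\{|Y-E_{0}(Y\mid X)|\mid X\}$ almost surely.
\item $d_{1}/d_{0}\to0$ as $c\to0$.
\end{enumerate}
\end{corollary}

Thus the optimality in diameter that \cite{smucler} found at fixed laws fails along every weak instrument sequence in this design. There is no conflict with \cite{moreira}, because we do not require unbiasedness.

Nothing has to be lost, to first order, at fixed laws. Our coverage bounds hold conditionally on the pilot sample. One may therefore revert to the two-sided set of Section \ref{sec:set} with bands of zero width whenever $\sqrt{n}\,\Pt\xi_{a}>\log n$. The probability of this event tends to one at a fixed law, and to zero along the sequences of this section.

\section{An example}\label{sec:example}

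Consider one-sided noncompliance with no covariates, $m(1)=1/2$ and $\alpha=0.05$, and let $Y$ be standard normal under $P_{0}$. For a given width, the best interval $[l,u]$ has the form $[-w,w]$. With $\phi$ the standard normal density,
$$
\omega(r)=2\inf_{w\geq0}\{w+r\rho(w)\},\qquad\rho^{2}(w)=E(|N|-w)_{+}^{2}=2\{(1+w^{2})\Phi(-w)-w\phi(w)\}.
$$
Table \ref{tab:normal} evaluates the limiting formulas of Section \ref{sec:onesided}; it is not a simulation.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Strength $c$ & $4$ & $2$ & $1$ & $1/2$\\
\hline
Score confidence set, $d_{0}$ & 2.0 & 3.9 & 7.8 & 15.7\\
Shortest equal-tailed set, $d_{1}$ & 2.0 & 3.5 & 4.7 & 5.6\\
$D_{n,2}$, $d_{2}$ & 1.8 & 3.1 & 4.4 & 5.4\\
Lower bound for all valid sets & 1.6 & 3.1 & 4.4 & 5.4\\
\hline
\end{tabular}
\caption{Limiting diameters, in standard deviations of the outcome.}
\label{tab:normal}
\end{table}

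By Corollary \ref{coro:shorter}, the score confidence set matches the equal-tailed bound only when $c$ exceeds about $3.13$. For the three weaker instruments in the table, $D_{n,2}$ matches the lower bound for all valid sets to the precision shown. Since $\rho^{2}(w)\leq e^{-w^{2}/2}$, taking $w=2\sqrt{\log r}$ gives $\omega(r)\leq2+4\sqrt{\log r}$ for $r\geq1$. As $c\to0$, the optimal diameter therefore grows at most like $\sqrt{\log(1/c)}$, whereas that of the score confidence set grows like $1/c$.

The usual diagnostic does not detect this regime. An experiment with $10^{6}$ users and a take-up rate of $0.1\%$ has $c=1$, although its first stage $F$ statistic is about $500$.

\section*{Appendix}

This appendix contains the proofs. Expectations of functions that depend on the pilot sample are computed given that sample. The letter $C$ denotes constants that depend only on $K$, $\underline{m}$ and $\alpha$.

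\begin{lemma}\label{lem:clt}
Let $\xi$ be a function of $O$ with $E\xi^{4}\leq L^{4}$, and let $\tau^{2}=\operatorname{var}(\xi)$ and $s^{2}=E\xi^{2}$. On a possibly enlarged probability space there is a standard normal $N$ such that
$$
\sqrt{n}\,\Pn\xi=\sqrt{n}E\xi+\tau N+R_{1},\qquad\Pn^{1/2}\xi^{2}=s+R_{2},\qquad E|R_{1}|+E|R_{2}|\leq4Ln^{-1/4}.
$$
\end{lemma}
\begin{proof}
If $\tau=0$, then $R_{1}=0$. Otherwise, the $L^{1}$ distance between $\Phi$ and the distribution function of the standardized sum is at most $E|\xi-E\xi|^{3}/(\tau^{3}\sqrt{n})$ \citep{goldstein}. By the Cauchy-Schwarz inequality, $E|\xi-E\xi|^{3}\leq4L^{2}\tau$. The quantile coupling then gives
$$
E|R_{1}|\leq\min\{2\tau,\ 4L^{2}/(\tau\sqrt{n})\}\leq\sqrt{8}\,Ln^{-1/4}.
$$
Also, $E|R_{2}|\leq E|\Pn\xi^{2}-s^{2}|^{1/2}\leq(L^{4}/n)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
For a complier, the difference between the treated and the untreated value of $h_{\theta,\eta}$ is
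$$
Y(1)-Y(0)-\theta-\left\{[Y(1)-\theta]_{k}^{u}-[Y(0)]_{l}^{k}\right\}.
$$
The term in braces lies in $[0,u-l]$, so part 1 follows from \eqref{eq:id}.

For part 2, condition on the pilot and take $\theta=\varphi(P)$ and $\xi=\zeta h_{\theta,\widehat{\eta}_{\theta}}$. Then $E_{P}\xi\leq0$, and Lemma \ref{lem:clt} applies with $L=C(1+|\theta|)\log n$. Since $\tau\leq s$, the event $\theta\notin T_{n}$ implies that either $N>z_{1-\alpha}$ or $|R_{1}|+z_{1-\alpha}|R_{2}|>(1+|\theta|)\epsilon_{n}$. By Markov's inequality, its probability is at most $\alpha+Cn^{-1/20}\log n$.

For part 3, note that $h_{\theta,\eta}=|\theta|\lambda(A-p)$ when $Y=0$, and that $h_{\theta,\eta}$ is $1$-Lipschitz in $Y$. Hence $h_{\theta,\eta}/|\theta|\to\lambda(A-p)$ at each observation as $\theta\to-\infty$. Dividing the inequality that defines $T_{n}$ by $|\theta|$ shows that, under \eqref{eq:weighted}, it fails for all sufficiently negative $\theta$.
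\end{proof}

The proof of Theorem \ref{theo:main} rests on the next four lemmas. In them $\theta$ is fixed, $U=U_{\theta}$ and $s=s_{\theta}$.

We first note that allowing unbounded bands does not change the infimum in \eqref{eq:omega}, nor the infima that define $d_{1}$ and $d_{2}$. Indeed, replace a band by the zero band on $S=\{\max(|l|,|u|)>J\}$. This does not increase its width, and it increases $s^{2}(\eta)$ by at most $E_{0}(vU^{2}1_{S})$, which tends to zero as $J\to\infty$.

\begin{lemma}\label{lem:select}
Under Condition \ref{cond:weak}, the band \eqref{eq:select} satisfies
$$
B(\widehat{\eta}_{\theta})+rE_{P_{n}}^{1/2}(\zeta h_{\theta,\widehat{\eta}_{\theta}})^{2}\leq\omega_{\theta}(r)+o_{P_{n}}(1).
$$
\end{lemma}
\begin{proof}
Let $H_{n}(j)=B(\eta_{j})+rE_{P_{n}}^{1/2}(\zeta h_{\theta,\eta_{j}})^{2}$. Apply Lemma \ref{lem:clt} to the pilot sample and sum over $j\leq\log n$. This shows that the largest difference between \eqref{eq:select} and $H_{n}(j)$ has expectation $O(n^{-1/4}\log^{3}n)$. For fixed $j$, convergence in total variation and the bound on fourth moments give $H_{n}(j)\to B(\eta_{j})+rs(\eta_{j})$. Here we use that $E_{0}(\zeta^{2}\mid A,Y,X)=v(X)$.

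It remains to check that $\inf_{j}\{B(\eta_{j})+rs(\eta_{j})\}=\omega_{\theta}(r)$. Let $\Lambda$ be the sum of $\mu$ and the law of $X$ under $P_{0}$. Given a bounded band, average it with respect to $\Lambda$ over the cubes of a fine dyadic partition, round down to a fine rational grid, and set it to zero outside a large cube. The result belongs to the list. By martingale convergence it is arbitrarily close to the given band in $L^{2}(\Lambda)$, and its largest width exceeds that of the given band by at most the mesh of the grid. Since $h_{\theta,\eta}$ is Lipschitz in $(l,k,u)$, the claim follows.
\end{proof}

For a given $\mu$, let $\E$ be the set of functions $e(A,Y,X)\in L^{2}(P_{0})$ such that, almost surely,
\begin{equation}\label{eq:E}
E_{0}\{(2A-1)e\mid X\}=0,\qquad E_{0}(Ae_{+}\mid X)\leq q(X),\qquad E_{0}\{(1-A)e_{+}\mid X\}\leq q(X).
\end{equation}
This set is closed and convex, and it contains zero. Its elements will serve as differences between two populations of compliers. Define
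$$
G(e)=E_{0}\{(2A-1)eU\},\qquad\Vert e\Vert^{2}=E_{0}(e^{2}/v),\qquad\Omega(r)=\sup\{G(e):e\in\E,\ \Vert e\Vert\leq r\}.
$$

\begin{lemma}\label{lem:dual}
In Case II, $\Omega(r)=\omega_{\theta}(r)$ for all $r>0$.
\end{lemma}
\begin{proof}
For a band $\eta$, write $h=h_{\theta,\eta}$, $w_{1}=u-k$ and $w_{0}=k-l$. Then $U=k+h+(2A-1)\Delta$, where
$$
\Delta=A([U]_{k}^{u}-k)+(1-A)(k-[U]_{l}^{k})\in[0,w_{A}].
$$
For $e\in\E$, the constraints \eqref{eq:E} give
\begin{equation}\label{eq:weakdual}
\begin{aligned}
E_{0}\{(2A-1)eU\mid X\}&=E_{0}\{(2A-1)eh\mid X\}+E_{0}(e\Delta\mid X)\\
&\leq E_{0}\{(2A-1)eh\mid X\}+q\,(u-l).
\end{aligned}
\end{equation}
Therefore $G(e)\leq B(\eta)+\Vert e\Vert s(\eta)$, and so $\Omega\leq\omega_{\theta}$.

For the converse, fix $t>0$. For almost every $x$, consider minimizing
$$
q(x)(u-l)+\tfrac{1}{2}t\,v(x)\,E_{0}(h^{2}\mid X=x)
$$
over real numbers $l\leq k\leq u$, where
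$$
h^{2}=A\{(U-u)_{+}^{2}+(k-U)_{+}^{2}\}+(1-A)\{(U-k)_{+}^{2}+(l-U)_{+}^{2}\}.
$$
The objective is convex and continuously differentiable. It is coercive on the constraint set, because $q(x)>0$ and $|h|$ is at least the distance from $U$ to $[l,u]$. A minimizer therefore exists. Since the objective is measurable in $x$ and continuous in $(l,k,u)$, the minimizer can be chosen measurably \citep[Theorem 14.37]{rockafellar}. Call the resulting band $\eta^{t}$, and put $B_{t}=B(\eta^{t})$ and $s_{t}=s(\eta^{t})$. Both are finite, by comparison with the zero band.

Let $e_{t}=t\,v\,(2A-1)h_{\theta,\eta^{t}}$. Its positive part is $tv(U-u)_{+}$ when $A=1$ and $tv(l-U)_{+}$ when $A=0$. In the coordinates $(k,w_{0},w_{1})\in\mathbb{R}\times[0,\infty)^{2}$, the first order conditions read
$$
E_{0}\{(2A-1)e_{t}\mid X\}=0,\qquad E_{0}\{1(A=a)(e_{t})_{+}\mid X\}\leq q(X)\quad(a=0,1),
$$
with equality in the latter wherever $w_{a}>0$. Thus $e_{t}\in\E$, and $\Vert e_{t}\Vert=r_{t}$, where $r_{t}=ts_{t}$. Moreover, $\Delta=w_{A}$ when $e_{t}>0$ and $\Delta=0$ when $e_{t}<0$. So \eqref{eq:weakdual} is an equality for $e_{t}$ and $\eta^{t}$, which gives $G(e_{t})=B_{t}+r_{t}s_{t}$. Also, \eqref{eq:weakdual} gives $\Omega(r')\leq B_{t}+r's_{t}$ for all $r'\geq0$. Hence $\Omega(r_{t})=B_{t}+r_{t}s_{t}$, and $s_{t}$ is a supergradient of $\Omega$ at $r_{t}$.

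The function $\Omega$ is finite, concave and nondecreasing, so it has a supergradient $\gamma\geq0$ at $r$. By concavity,
$$
(s_{t}-\gamma)(r_{t}-r)\leq0\quad\text{for all }t>0 .
$$
If $\gamma>0$, take $t=r/\gamma$. Then $r_{t}-r=t(s_{t}-\gamma)$, which forces $r_{t}=r$. It follows that $\omega_{\theta}(r)\leq B_{t}+rs_{t}=\Omega(r)$. If $\gamma=0$, then $r_{t}\leq r$ for all $t$. In that case $\omega_{\theta}(r)\leq B_{t}+rs_{t}\leq\Omega(r)+r^{2}/t$, and we let $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:minimax}
The value of $\omega_{\theta}(r)$ in Case I is the supremum over $\mu$ of its values in Case II.
\end{lemma}
\begin{proof}
Call the first quantity $\overline{\omega}$ and the second $\omega^{*}$. Clearly $\omega^{*}\leq\overline{\omega}$. For $J\geq2$, let $\mathcal{Q}_{J}$ be the set of densities with $1/J\leq q\leq J$. It is convex and weakly compact in $L^{2}$. The function $E_{0}\{q(u-l)\}+rs(\eta)$ is affine and weakly continuous in $q$. It is convex in $\eta$, because $|h_{\theta,\eta}|$ is. For such a function, the Kneser-Fan minimax theorem \citep[Theorem 4.2]{sion} allows the supremum over $\mathcal{Q}_{J}$ and the infimum over bounded bands to be interchanged. So there is a bounded band $\eta$ with
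$$
\sup_{q\in\mathcal{Q}_{J}}E_{0}\{q(u-l)\}+rs(\eta)\leq\omega^{*}+1/J .
$$

Choose $w\geq0$ with $P_{0}(u-l>w)\leq1/J\leq P_{0}(u-l\geq w)$. The density
$$
q=\frac{1}{J}+\left(1-\frac{1}{J}\right)\frac{1(u-l\geq w)}{P_{0}(u-l\geq w)}
$$
belongs to $\mathcal{Q}_{J}$, and so $(1-1/J)w+rs(\eta)\leq\omega^{*}+1/J$. Now replace $\eta$ by the zero band on $\{u-l>w\}$. The new band has largest width at most $w$. By the Cauchy-Schwarz inequality, $s^{2}(\eta)$ increases by $O(J^{-1/2})$. Hence
$$
\overline{\omega}\leq\frac{\omega^{*}+1/J}{1-1/J}+O(J^{-1/4}),
$$
and we let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem:pair}
In Case II, let $0<\delta<\omega_{\theta}(r)$. There exist $r'<r$, a sequence $(P_{n})$ satisfying Condition \ref{cond:weak} with $\varphi_{0}=\theta+\delta$, and laws $Q_{n}\in\M$ with $\varphi(Q_{n})=\theta$, with the following property. For any $\beta\in(0,1)$ and any events $\mathcal{A}_{n}$ determined by $n+o(n)$ observations,
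$$
\limsup_{n}Q_{n}(\mathcal{A}_{n})\leq\beta\quad\text{implies}\quad\limsup_{n}P_{n}(\mathcal{A}_{n})\leq\Phi(cr'-z_{1-\beta}).
$$
If $P_{0}(A=0)=1$, then $P_{n}$ and $Q_{n}$ belong to $\M_{0}$.
\end{lemma}
\begin{proof}
\emph{A bounded perturbation.} By Lemma \ref{lem:dual}, there is $e\in\E$ with $\Vert e\Vert\leq r$ and $G(e)>\delta$. Let $f=(2A-1)e$. Truncate $f_{+}$ and $f_{-}$ at $J$ and, for each $x$, scale down the one with the larger conditional mean so that the two means agree. This multiplies $e$ by a function with values in $[0,1]$, so it preserves \eqref{eq:E} and does not increase the norm. The result converges to $e$ in $L^{2}$ as $J\to\infty$. We may therefore take $e$ bounded. Multiplying it by $\delta/G(e)<1$, we may further assume that
$$
G(e)=\delta,\qquad r'=\Vert e\Vert\in(0,r),\qquad E_{0}\{1(A=a)e_{+}\mid X\}<q(X)\quad(a=0,1).
$$

\emph{Two populations.} Let $\Gamma$ and $\nu$ be finite measures on the range of $(A,Y,X)$. Suppose that the restrictions of $\nu$ to $\{A=1\}$ and $\{A=0\}$ have the same $X$-marginal, that $\nu(A=1)>0$, and that $\nu(A=1)$ and the total mass of $\Gamma$ add up to one. Then $(\Gamma,\nu)$ describes a population satisfying the causal assumptions of Section \ref{sec:setup}. Always-takers and never-takers are distributed according to $\Gamma$. For compliers, $(Y(a),X)$ is distributed according to the restriction of $\nu$ to $\{A=a\}$, with $Y(0)$ and $Y(1)$ independent given $X$. The law of $O$ is
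\begin{equation}\label{eq:law}
m(z\mid x)\{\Gamma+1(z=a)\nu\}(da,dy,dx).
\end{equation}

Let $F$ be the law of $(A,Y,X)$ under $P_{0}$. Let $\kappa$ be the measure whose restriction to $\{A=a\}$ is concentrated on $Y=ay^{*}$ and whose $X$-marginal there has density $q-E_{0}\{1(A=a)e_{+}\mid X\}$ with respect to the law of $X$ under $P_{0}$. Since $\kappa(A=1)>0$, we can choose $y^{*}$ so that
$$
\int(2A-1)Y\,d(e_{+}F+\kappa)=\theta+\delta .
$$
With $\pi_{n}=c/\sqrt{n}$, define $P_{n}$ and $Q_{n}$ by
\begin{align*}
P_{n}:&\quad\Gamma=(1-\pi_{n})F, &&\nu=\pi_{n}(e_{+}F+\kappa),\\
Q_{n}:&\quad\Gamma=\{1-\pi_{n}+\pi_{n}m(A\mid X)e\}F, &&\nu=\pi_{n}(e_{-}F+\kappa).
\end{align*}

For $P_{n}$, both $X$-marginals of $\nu$ have density $\pi_{n}q$. For $Q_{n}$, both have density $\pi_{n}\{q-E_{0}(Ae\mid X)\}>0$, by the first constraint in \eqref{eq:E}. The same constraint gives $E_{0}\{m(A\mid X)e\}=E_{0}(Ae)$, so the masses for $Q_{n}$ add up to one. Since $e$ is bounded, all the measures are nonnegative for large $n$, and both fourth moments of $Y$ converge to $E_{0}Y^{4}<K$. Thus $P_{n},Q_{n}\in\M$ for large $n$, and $(P_{n})$ satisfies Condition \ref{cond:weak} with $\varphi_{0}=\theta+\delta$. By \eqref{eq:id},
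$$
E_{Q_{n}}(\zeta U)=E_{P_{n}}(\zeta U)-\pi_{n}G(e)=0,
$$
so $\varphi(Q_{n})=\theta$. If $P_{0}(A=0)=1$, neither population has always-takers, and both laws belong to $\M_{0}$.

\emph{The likelihood ratio.} By \eqref{eq:law}, $dP_{n}-dQ_{n}=\pi_{n}\xi\,dP_{0}$, where
$$
\xi=e\{1(Z=A)-m(A\mid X)\}.
$$
This function is bounded, with $E_{0}\xi=0$ and $E_{0}\xi^{2}=r'^{2}$. Since $P_{n}\geq(1-\pi_{n})P_{0}$, the density $\rho_{n}=dP_{0}/dP_{n}$ is at most $1/(1-\pi_{n})$. Moreover, $E_{0}|\rho_{n}-1|\leq E_{P_{n}}|\rho_{n}-1|/(1-\pi_{n})\to0$. Hence
$$
\frac{dQ_{n}}{dP_{n}}=1-\frac{c\,\xi\rho_{n}}{\sqrt{n}},
$$
where $\xi\rho_{n}$ is uniformly bounded and, under $P_{n}$, has mean zero and variance tending to $r'^{2}$. By a Taylor expansion and the Lindeberg theorem, the log likelihood ratio of $n+o(n)$ observations converges under $P_{n}$ to a normal law with mean $-c^{2}r'^{2}/2$ and variance $c^{2}r'^{2}$. Le Cam's third lemma and the Neyman-Pearson lemma give the stated bound \citep[Chapters 6 and 15]{vaart}.
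\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $\delta=\varphi_{0}-\theta$. In Case II, part 1 is Lemma \ref{lem:pair} with $\mathcal{A}_{n}=\{\theta\notin I_{n}\}$ and $\beta=\alpha$. In Case I, Lemma \ref{lem:minimax} provides a $\mu$ whose Case II value of $\omega_{\theta}(r)$ exceeds $\delta$, and we argue in the same way.

For part 2, let $\gamma=\delta-\omega_{\theta}(r)>0$ and $\xi=\zeta h_{\theta,\widehat{\eta}_{\theta}}$. Let $s_{n}^{2}$ and $\tau_{n}^{2}$ be the second moment and the variance of $\xi$ under $P_{n}$. In both cases $\mu(u-l)\leq B(\eta)$, so Proposition \ref{prop:valid} and Lemma \ref{lem:select} give
$$
\sqrt{n}E_{P_{n}}\xi\geq c\{\delta-B(\widehat{\eta}_{\theta})\}\geq crs_{n}+c\gamma-o_{P_{n}}(1).
$$
They also give $0\leq s_{n}-\tau_{n}\leq|E_{P_{n}}\xi|=o_{P_{n}}(1)$. By Lemma \ref{lem:clt}, applied given the pilot,
$$
\sqrt{n}\,\Pn\xi-z_{1-\alpha}\Pn^{1/2}\xi^{2}-(1+|\theta|)\epsilon_{n}\geq\tau_{n}(N+cr-z_{1-\alpha})+c\gamma-o_{P_{n}}(1).
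$$
Outside an event of vanishing probability, the right-hand side is positive whenever $N\geq z_{1-\alpha}-cr$. This proves part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:score}]
The band $l=k=u=E_{0}(U_{\theta}\mid X)$ gives $\omega_{\theta}(r)\leq r\sigma_{\theta}$.

Consider Case II, and let $e^{*}=rvV_{\theta}/\sigma_{\theta}$. Then $\Vert e^{*}\Vert=r$ and $G(e^{*})=r\sigma_{\theta}$. For $e\in\E$ we have $G(e)=E_{0}(eV_{\theta})$. If also $\Vert e\Vert\leq r$, it follows that
$$
\Vert e-e^{*}\Vert^{2}\leq\frac{2r}{\sigma_{\theta}}\{r\sigma_{\theta}-G(e)\}.
$$
As $\E$ is closed, $\Omega(r)=r\sigma_{\theta}$ if and only if $e^{*}\in\E$. By \eqref{eq:E}, this means that $rM_{\theta}\leq\sigma_{\theta}q$ almost surely. Lemma \ref{lem:dual} completes this case.

Now consider Case I, and suppose $rE_{0}M_{\theta}\leq\sigma_{\theta}$. For $0<r'<r$, the function $q=1+r'(M_{\theta}-E_{0}M_{\theta})/\sigma_{\theta}$ is a positive density with $r'M_{\theta}\leq\sigma_{\theta}q$. Case II and Lemma \ref{lem:minimax} give $\omega_{\theta}(r)\geq\omega_{\theta}(r')\geq r'\sigma_{\theta}$, and we let $r'\uparrow r$.

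Suppose instead that $rE_{0}M_{\theta}>\sigma_{\theta}$, and take $k=E_{0}(U_{\theta}\mid X)$. Where $a=1$ attains the maximum in $M_{\theta}$, set $(l,u)=(k,k+w)$. Elsewhere, set $(l,u)=(k-w,k)$. This band has $s_{\theta}^{2}(\eta)=\sigma_{\theta}^{2}-2wE_{0}M_{\theta}+O(w^{2})$. Hence
$$
\omega_{\theta}(r)\leq r\sigma_{\theta}+w(1-rE_{0}M_{\theta}/\sigma_{\theta})+O(w^{2}),
$$
which is less than $r\sigma_{\theta}$ for small $w>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:diam}]
\emph{The critical values.} Both $\chi_{1}$ and $\chi_{2}$ are positively homogeneous, and
$$
b+z_{1-\alpha}s\leq\chi_{2}(b,s)\leq\chi_{1}(b,s).
$$
For $s>0$, put $x_{1}=(\chi_{2}-b)/s\in[z_{1-\alpha},z_{1-\alpha/2}]$ and $x_{2}=(\chi_{2}+b)/s\geq x_{1}$. Differentiating the identity $\Phi(x_{1})+\Phi(x_{2})=2-\alpha$ gives
\begin{equation}\label{eq:chi}
\frac{\partial\chi_{2}}{\partial b}=\frac{\phi(x_{1})-\phi(x_{2})}{\phi(x_{1})+\phi(x_{2})},\qquad\frac{\partial\chi_{2}}{\partial s}=\frac{x_{1}\phi(x_{1})+x_{2}\phi(x_{2})}{\phi(x_{1})+\phi(x_{2})}.
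\end{equation}
These derivatives are nonnegative and bounded. So both critical values are Lipschitz and nondecreasing in each argument.

\emph{Validity.} Fix $P\in\M_{0}$ and condition on the pilot. Let $\theta=\varphi(P)$, $\xi=\xi_{b}-\theta\xi_{a}$, $b=\sqrt{n}E_{P}\xi_{w}$ and $b'=\sqrt{n}E_{P}\xi$. By \eqref{eq:id},
$$
E_{P}\xi=\pi(P)\,E\left\{[Y(0)]_{l}^{u}-(l+u)/2\mid A(1)>A(0)\right\},
$$
so $|b'|\leq b$. Since $A\leq Z$, we have $0\leq\xi_{w}\leq C\log n$, and therefore $\operatorname{var}(\sqrt{n}\,\Pn\xi_{w})\leq Cb\log n/\sqrt{n}$. The event $\widehat{b}<b$ implies $b-\sqrt{n}\,\Pn\xi_{w}>\epsilon_{n}(1+b)/2$. By Chebyshev's inequality, its probability is at most $Cn^{-1/10}\log n$.

Apply Lemma \ref{lem:clt} to $\xi$ with $L=C(1+|\theta|)\log n$. Outside an event of probability at most $Cn^{-1/20}\log n$, we have $\widehat{b}\geq b$, and the term $(1+|\theta|)\epsilon_{n}$ in \eqref{eq:D} exceeds the contribution of both remainders. Then $\theta\notin D_{n,i}$ implies $|b'+\tau N|>\chi_{i}(|b'|,\tau)$, which has probability at most $\alpha$. This proves uniform validity.

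Next we consider the tails of $D_{n,1}$. If $\Pn\xi_{a}=0$, there are no treated units, and $D_{n,1}$ is unbounded in both directions. Otherwise $\Pn\xi_{a}>0$, and $D_{n,1}$ contains $\widehat{\varphi}=\Pn\xi_{b}/\Pn\xi_{a}$. So $\inf D_{n,1}>\theta$ implies both $\theta\notin D_{n,1}$ and $\Pn\xi>0$. Outside the exceptional event, this implies $b'+\tau N>|b'|+z_{1-\alpha/2}\tau$, which has probability at most $\alpha/2$. The other tail is symmetric.

\emph{Upper bounds on the diameter.} Take a sequence in $\M_{0}$ satisfying Condition \ref{cond:weak}. Let $b_{n}=\mu(\widehat{u}-\widehat{l})/2$ and $s_{n}^{2}=E_{P_{n}}\xi_{b}^{2}$. For the $j$th pair with $j\leq\log n$, the variable $\sqrt{n}\,\Pt\xi_{w}$ has mean $c\mu(u_{j}-l_{j})/2$ and variance $O(n^{-1/2}\log^{3}n)$. Since $\chi_{i}$ is Lipschitz and homogeneous, the argument of Lemma \ref{lem:select} gives
\begin{equation}\label{eq:value}
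2\chi_{i}(b_{n},s_{n}/c)\leq d_{i}+o_{P_{n}}(1).
\end{equation}
In particular, $b_{n}$ and $s_{n}$ are $O_{P_{n}}(1)$.

Because $E_{P_{n}}\xi_{a}^{2}=O(n^{-1/2})$, we have
$$
\sqrt{n}\,\Pn\xi_{a}=c+o_{P_{n}}(1),\qquad\Pn\xi_{a}^{2}=o_{P_{n}}(1),\qquad\widehat{b}=cb_{n}+o_{P_{n}}(1).
$$
By Lemma \ref{lem:clt}, $\Pn^{1/2}\xi_{b}^{2}=s_{n}+o_{P_{n}}(1)$. Since $\sqrt{n}|E_{P_{n}}\xi_{b}|\leq c(|\varphi_{0}|+b_{n})$, we also have $\widehat{\varphi}=O_{P_{n}}(1)$. The inequality in \eqref{eq:D} therefore takes the form
$$
\{c+o_{P_{n}}(1)\}\,|\theta-\widehat{\varphi}|\leq c\,\chi_{i}(b_{n},s_{n}/c)+(1+|\theta|)\,o_{P_{n}}(1),
$$
with remainders that are uniform in $\theta$. Using $|\theta|\leq|\widehat{\varphi}|+|\theta-\widehat{\varphi}|$, we obtain
\begin{equation}\label{eq:diam}
\diam(D_{n,i})=2\chi_{i}(b_{n},s_{n}/c)+o_{P_{n}}(1).
\end{equation}
By \eqref{eq:value}, the limiting diameter of $D_{n,i}$ is at most $d_{i}$. The inequality $d_{2}\leq d_{1}$ follows from $\chi_{2}\leq\chi_{1}$. The last inequality in part 2 holds because $\omega(tr)\leq t\omega(r)$ for $t\geq1$.

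\emph{Lower bounds on the diameter.} Let $r=2z_{1-\alpha/2}/c$, and suppose that an equal-tailed set $I_{n}$ has limiting diameter below some $\delta<\omega(r)$. Apply Lemma \ref{lem:pair} with $\theta=0$, $\beta=\alpha/2$ and $\mathcal{A}_{n}=\{\inf I_{n}>0\}$. It gives
$$
\limsup_{n}P_{n}(\mathcal{A}_{n})<\Phi(cr-z_{1-\alpha/2})=1-\alpha/2 .
$$
But $\mathcal{A}_{n}$ occurs whenever $\sup I_{n}\geq\delta$ and $\diam(I_{n})<\delta$. Since $\varphi(P_{n})=\delta$, this has $P_{n}$-probability at least $1-\alpha/2-o(1)$, a contradiction.

For a general uniformly valid set, repeat the argument with $r=2z_{1-\alpha}/c$, $\beta=\alpha$ and $\mathcal{A}_{n}=\{0\notin I_{n}\}$. This event occurs whenever $\delta\in I_{n}$ and $\diam(I_{n})<\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:shorter}]
Since $\sigma_{\theta}$ does not depend on $\theta$, Condition \ref{cond:score} implies that $E_{P_{n}}\widehat{\psi}_{a}^{2}\to0$ and $E_{P_{n}}\widehat{\psi}_{b}^{2}\to\sigma_{0}^{2}$ in probability. By \eqref{eq:id}, the means of $\sqrt{n}\widehat{\psi}_{a}$ and $\sqrt{n}\widehat{\psi}_{b}$ are $c$ and $c\varphi_{0}$. The argument that led to \eqref{eq:diam}, with $b_{n}=0$, then gives $\diam(C_{n})=d_{0}+o_{P_{n}}(1)$.

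Let $\varepsilon=Y-E_{0}(Y\mid X)$, and take $l=E_{0}(Y\mid X)-w$ and $u=E_{0}(Y\mid X)+w$. Write $s(w)$ for the corresponding value of $s(l,u)$. As $w\downarrow0$,
$$
s^{2}(w)=E_{0}\{v(|\varepsilon|-w)_{+}^{2}\}=\sigma_{0}^{2}-2wE_{0}(v|\varepsilon|)+O(w^{2}).
$$
At $b=0$, the two derivatives in \eqref{eq:chi} are $0$ and $z_{1-\alpha/2}$. Therefore
$$
d_{2}\leq2\chi_{2}\{w,s(w)/c\}=d_{0}-\frac{2z_{1-\alpha/2}E_{0}(v|\varepsilon|)}{c\,\sigma_{0}}\,w+o(w).
$$
This is less than $d_{0}$ for small $w>0$, which together with Theorem \ref{theo:diam} proves part 1. Part 2 is Case II of Corollary \ref{coro:score} with $r=2z_{1-\alpha/2}/c$, since here $M_{\theta}=vE_{0}(|\varepsilon|\mid X)/2$. For part 3, note that
$$
\frac{d_{1}}{d_{0}}\leq\frac{cw}{z_{1-\alpha/2}\sigma_{0}}+\frac{s(w)}{\sigma_{0}},
$$
and let first $c\to0$ and then $w\to\infty$.
\end{proof}

\end{document}
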